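# Minimax Rates for A/B Testing under Stable Budget Pacing in Multi-layer Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A test of two bidding algorithms should tell what each would earn with all of the traffic and all of the budget. We determine, up to logarithmic factors, how accurately any experiment can do this when a pacing controller is updated once in each of $n$ periods of $m$ requests. Outcomes are fixed and may vary arbitrarily over time. We assume that the closed loop contracts and that average reward is Lipschitz in the controller's state, both up to a granularity $\zeta$ with $\log(nm)/m\lesssim\zeta\le m^{-1/2}$. With a shared budget, the best worst-case error is $n^{-1/2}+\zeta$. With an evenly split budget it is $m^{-1/2}$, whatever the estimator. The minimax error over all adaptive designs is $n^{-1/3}m^{-1/2}+\zeta$, and we attain it with campaign replicas of three sizes. The lower bounds hold for contraction factors in $[63/64,1)$, and the main one uses a single campaign in first-price auctions with win/loss feedback. If a hidden auction layer affects at most a fraction $q\in[m\zeta^2,1/2]$ of each period's requests and values are known, the exchange's reports reduce the first term of the minimax error by the factor $\sqrt q$.

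## 1 Introduction

A demand-side platform spends a campaign's budget through a feedback loop. At regular intervals a pacing controller compares recent spending with a target and adjusts a multiplier. A bidding algorithm then turns the multiplier into bids [12]. A new bidding algorithm changes the spending, hence the multiplier, hence all later bids. Its effect is the difference between two closed-loop trajectories, of which at most one can be run.

If every auction revealed its highest competing bid, both trajectories could be recomputed from logs. Si, Gultekin, Blanchet and Flores [17] point out that this fails in multi-layer auctions. The exchange reports only the competition within its own layer, and the header auction adds one win/loss bit. The comparison therefore has to be made online.

There are two established ways to do so. The first divides the traffic and lets the algorithms share a budget. The algorithms then interfere, and [17] corrects for this under an assumption of symmetric interference. The second is the budget-split design [15], in which each algorithm has its own half-size replica of the campaign. It requires more engineering, and it is commonly regarded as removing the interference.

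This leaves three questions. How much accuracy is lost by sharing the budget? Does splitting it recover the effect of full deployment? What is the most accurate experiment possible? We answer them in a finite-population model of stable pacing. Table 1 gives the rates.

**Table 1:** Best worst-case root mean squared error, up to logarithmic factors, under Assumption 1 and condition (3). The last column takes $n=m=\sqrt T$ and $\zeta\asymp\log(T)/m$.

| Designs | Error | Error with $T$ requests |
|---|---|---|
| Shared budget, any routing of traffic | $n^{-1/2}+\zeta$ | $T^{-1/4}$ |
| Evenly split budget, any estimator | $m^{-1/2}$ | $T^{-1/4}$ |
| All designs | $n^{-1/3}m^{-1/2}+\zeta$ | $T^{-5/12}$ |

The paper has three main results.

(1) We construct a design with error $O\big((\log m)^{3/2}n^{-1/3}m^{-1/2}+\zeta\big)$. A replica's controller reacts to sampling noise that the deployed controller would not see, and this biases the replica. Our design measures the bias by occasionally giving one replica nearly all of the traffic and then forking it. The bound does not depend on the dimension of the controller's state.

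(2) We prove a matching lower bound for all adaptive designs. It follows from an inequality saying that information about the bias of one algorithm must be paid for with variance in the estimate for the other. The same construction shows that no post-processing improves the budget split by more than a logarithmic factor.

(3) We determine how much the exchange's reports help an experiment, as a function of how often the hidden layer matters.

Section 2 sets up the model, Section 3 gives the design, and Section 4 gives the lower bounds. Section 5 treats the exchange's reports, and Section 6 concludes. Longer proofs are in Appendix A.

### 1.1 Related Work

Basse et al. [2] show that limited budgets bias auction experiments. Liu et al. [15] introduce the budget split and justify it under an assumption that a scaled-down marketplace behaves like the full one. Liao and Kroer [14] develop inference for budget-split tests in static first-price pacing equilibria with i.i.d. items, and Yu [18] studies budget splitting in a Markov model with stopping. We study the error that arises when a dynamic controller sees only part of the traffic. Our negative results do not contradict these papers or [17], whose assumptions are different.

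Interference through a system state is the subject of the literature on switchback experiments [3, 9, 10] and Markovian interference [7]. There the experimenter observes one trajectory, as in our shared-budget class. Our upper bound for that class is the familiar switchback with burn-in. Delarue and Lobel [5] study minimax estimation under bounded pairwise interference. We know of no earlier minimax rate for designs that may replicate the state.

The design combines two known tools: randomized multilevel estimation [8, 16], and the hybrid argument behind the performance difference lemma [11]. The lower bound uses two priors, as in the estimation of nonsmooth functionals [4, 13], and a rapidly oscillating perturbation, as in deconvolution [6].

## 2 Preliminaries on Pacing and Experimental Designs

There are $n$ periods with $m$ requests each. The controller's state lies in a set $\mathcal X\subset\mathbb R^d$ of diameter at most one. Suppose that request $i$ of period $j$ is served by algorithm $w\in\{0,1\}$ at state $x$. It then produces a spend vector $c^w_{ji}(x)$ in a Euclidean unit ball and a reward $r^w_{ji}(x)\in[0,1]$. These functions are fixed and unknown. Vector states and spends allow several competing campaigns. Write
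$$S_j^w(x)=\frac1m\sum_{i=1}^m c^w_{ji}(x),\qquad R_j^w(x)=\frac1m\sum_{i=1}^m r^w_{ji}(x).$$

The controller consists of an initial state $x_1$ and maps $\Phi_j$ from a state and an average spend to the next state. Full deployment of algorithm $w$ gives
$$x_1^w=x_1,\qquad x^w_{j+1}=\Phi_j\big(x_j^w,S_j^w(x_j^w)\big).$$

**Definition 1** (Global treatment effect)**.** Let $\mu^w=\frac1n\sum_{j=1}^nR_j^w(x_j^w)$. The global treatment effect is $\Delta=\mu^1-\mu^0$.

The main example is one campaign in multi-layer first-price auctions. A request has a value $U\in[0,1]$ and a highest competing bid $V=\max\{V^{(1)},V^{(2)}\}$. The exchange reports $V^{(1)}$, while $V^{(2)}$ is hidden. If algorithm $w$ bids $b^w(x)\in[0,1]$, then
$$c^w(x)=b^w(x)\,\mathbb I\{b^w(x)\ge V\},\qquad r^w(x)=U\,\mathbb I\{b^w(x)\ge V\}.\tag{1}$$
The standard integral controller, with gain $\eta$ and spending targets $\rho_j$, is
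$$\Phi_j(x,s)=\operatorname{clip}\big(x+\eta(\rho_j-s)\big),\tag{2}$$
where clip denotes projection onto $[0,1]$.

**Assumption 1.** *There are $\lambda\in[0,1)$, $K\ge1$ and $\zeta>0$ such that, for all $j,w,x,x',s,s'$,*

1. $|\Phi_j(x,s)-\Phi_j(x,s')|\le K|s-s'|$;
2. $|\Phi_j(x,S_j^w(x))-\Phi_j(x',S_j^w(x'))|\le\lambda|x-x'|+\zeta$;
3. $|R_j^w(x)-R_j^w(x')|\le K|x-x'|+\zeta$.

Only period averages are constrained. The slack $\zeta$ is needed because these averages jump by about $1/m$ whenever a bid crosses a competing bid. For the controller (2), the second condition holds if
$$(1-\lambda)(x-x')-\zeta\le\eta\big(S_j^w(x)-S_j^w(x')\big)\le(x-x')+\zeta\qquad\text{for } x>x'.$$

**Definition 2** (Designs)**.** The experimenter knows $\mathcal X$, the controller and $\lambda$. A design chooses an algorithm $w$ and a state $x$ for each request in turn, and observes $c^w_{ji}(x)$ and $r^w_{ji}(x)$. Its choices may be randomized and may depend on all earlier observations. A design is *shared* if it uses one state throughout each period. It is *balanced* if each algorithm receives at least $m/4$ requests in every period.

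A test with a single controller is shared, however it routes the traffic. The even budget split is balanced. Let $\mathrm{Err}_{\rm all}$ be the smallest value of $(\mathbb E(\hat\Delta-\Delta)^2)^{1/2}$ that a design and an estimator $\hat\Delta$ can guarantee over all instances satisfying Assumption 1. Define $\mathrm{Err}_{\rm sh}$ and $\mathrm{Err}_{\rm bal}$ in the same way for shared and for balanced designs.

We write $\|\cdot\|$ for the $L^2$ norm of a random variable. The positive constants $c$ and $C$ depend at most on $\lambda$ and $K$, and may change from line to line.

## 3 The Three-size Design

### 3.1 Cells and Forks

A *cell* is a replica that runs one algorithm with its own copy of the controller. In period $j$ it receives a fresh, uniformly random subset of the requests, of a prescribed size. It serves them at its own state $y_j$, records their average spend $\hat S_j$ and average reward $\hat R_j$, and moves to $y_{j+1}=\Phi_j(y_j,\hat S_j)$. The sampling error of a subset of size $k$ is measured by
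$$\sigma(k)=\sqrt{\frac{m-k}{k(m-1)}}.$$

**Lemma 1.** *Under Assumption 1, let a cell for algorithm $w$ start in period $j_0$ at state $y$ and receive at least $k$ requests per period. Then for $j\ge j_0$,*
$$\|\hat R_j-R_j^w(x_j^w)\|\le K\lambda^{j-j_0}|y-x^w_{j_0}|+C\big(\sigma(k)+\zeta\big).$$

A cell that misses a small fraction $\epsilon$ of the traffic has $\sigma\approx\sqrt{\epsilon/m}$. It is nearly unbiased, but it leaves little traffic for the other algorithm. We would like to run such large cells rarely, and use them to learn the bias of medium cells. However, a large cell and a medium cell cannot run side by side. We therefore compare them one period at a time.

Let $L=\lceil\log m/(1-\lambda)\rceil$, so that $\lambda^L\le1/m$. Divide the periods into consecutive blocks $I_1,\dots,I_N$ of length $L$, the last possibly shorter. The *window* of block $t$ is $W_t=I_{t-1}\cup I_t$, where $I_0=\emptyset$. Every cell of block $t$ starts at state $x_1$ at the beginning of $W_t$ and lives through $W_t$. Its *output* is $\sum_{j\in I_t}\hat R_j$. Set
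$$h=\lfloor m/8\rfloor,\qquad k=\lceil hn^{-2/3}\rceil.$$
Small, medium and large cells have sizes $k$, $h$ and $m-4k$.

A *probe* of block $t$ draws $\ell$ uniformly from $\{1,\dots,|W_t|\}$ and runs a large cell for the first $\ell$ periods of the window. In the $\ell$-th period the cell forks. One copy computes its averages from all $m-4k$ requests, and the other from a uniformly random $h$ of them. Both copies inherit the earlier records and continue as medium cells on disjoint traffic. Let $D_t$ be the output of the first copy minus that of the second.

**Lemma 2.** *The expectation of $|W_t|D_t$ equals the expected output of a large cell minus the expected output of a medium cell.*

*Proof.* Let $H_\ell$ be the expected output of a cell that is large in the first $\ell$ periods and medium afterwards. Given $\ell$, the two copies have expected outputs $H_\ell$ and $H_{\ell-1}$. Hence
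$$\mathbb E\big[|W_t|D_t\big]=\sum_{\ell=1}^{|W_t|}(H_\ell-H_{\ell-1})=H_{|W_t|}-H_0.\qquad\square$$

### 3.2 Scheduling and Estimation

Medium cells must pause during a probe. Small cells run at all times and cover these gaps.

**Algorithm 1** The three-size design

1. Set $p=n^{-1/3}/2$ and draw independent Bernoulli$(p)$ flags $B_0,\dots,B_{N+1}$.
2. For every block $t$ and each $w$, run a small cell, with output $Y^w_{t,\rm s}$.
3. If $(B_{t-1},B_t,B_{t+1})=(0,0,0)$, set $M_t=1$ and run a medium cell for each $w$, with output $Y^w_{t,\rm m}$. Otherwise set $M_t=0$.
4. If $(B_{t-1},B_t,B_{t+1})=(0,1,0)$, probe block $t$ with a uniformly chosen algorithm. Let $P_t^w$ indicate that block $t$ is probed with algorithm $w$.
5. With $p_M=(1-p)^3$ and $p_P=p(1-p)^2/2$, compute
$$\hat Q_t^w=Y^w_{t,\rm s}+\frac{M_t}{p_M}\big(Y^w_{t,\rm m}-Y^w_{t,\rm s}\big)+\frac{P_t^w}{p_P}|W_t|D_t.$$
6. **Return** $\hat\mu^w=\frac1n\sum_t\hat Q_t^w$ and $\hat\Delta=\hat\mu^1-\hat\mu^0$.

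To route the traffic, permute the requests of each period uniformly at random, independently of everything else. A period belongs to at most two windows, so at most four small cells are alive. They occupy fixed slots, indexed by algorithm and block parity, among the first $4k$ positions. The remaining $m-4k\ge4h$ positions hold either the medium cells or one probe, again in fixed slots. There is no conflict, because a neighbor of a probed block has neither medium cells nor a probe. Unused requests are served arbitrarily and ignored.

**Theorem 1.** *Suppose that Assumption 1 holds, $m\ge8$ and $1/m\le\zeta\le m^{-1/2}$. Then Algorithm 1 satisfies*
$$\|\hat\mu^w-\mu^w\|\le C\big((\log m)^{3/2}n^{-1/3}m^{-1/2}+\zeta\big),\qquad w=0,1.$$
*The same bound holds for $\|\hat\Delta-\Delta\|$.*

The exponent comes from balancing three errors. With $\epsilon=k/m$ and logarithms ignored, the squared bias of a large cell is $\epsilon/m$. The gaps contribute variance $p/(\epsilon mn)$, and the probes contribute $1/(pmn)$. All three have the same order when $\epsilon\asymp n^{-2/3}$ and $p\asymp n^{-1/3}$.

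**Remark 1.** The reward may be taken to be a campaign's spend, provided that the spend satisfies the third condition of Assumption 1. Log cost-per-reward ratios, such as those in [17], can then be estimated at the same rate whenever average spends and rewards have a known positive lower bound.

## 4 Lower Bounds

For a sufficiently large universal constant $C_0$, we now assume
$$n\ge C_0,\qquad \frac{C_0\log(nm)}m\le\zeta\le\frac1{\sqrt m},\qquad \frac{63}{64}\le\lambda<1.\tag{3}$$

### 4.1 Arbitrary Designs

**Theorem 2.** *Under (3),*
$$\mathrm{Err}_{\rm all}\ge c\big(n^{-1/3}m^{-1/2}+\zeta\big).$$
*If $n\le m^{3/2}$, the bound $c\,n^{-1/3}m^{-1/2}$ already holds for one campaign in the auctions (1) with the controller (2), known bid functions and $U\equiv1$. This remains true if the experimenter may submit any bid in $[0,1]$.*

In the hard instances, one period sets the controller's state. In the next period the win curve carries a ripple whose height and wavelength are of order $\delta$. The ripple's phase is either unrelated to the deployed state of algorithm 1 or partly aligned with it. The two cases differ in $\Delta$ by order $\delta$.

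To distinguish them, the experimenter must know that state to within about $\delta$. This requires giving algorithm 1 almost all of the preceding period, which leaves the reward of algorithm 0 in that period uncertain. Lemma A3 makes the trade-off precise. If an estimator has error at most $\mathcal E$, the information available for distinguishing the two cases is at most
$$C\,m^3n^2\delta^4\big(\mathcal E^2+(nm)^{-1}\big).$$

### 4.2 Shared and Split Budgets

**Theorem 3.** *Under (3),*
$$\frac{c}{\sqrt{m\log n}}\le\mathrm{Err}_{\rm bal}\le\frac C{\sqrt m},\qquad c\Big(\frac1{\sqrt n}+\zeta\Big)\le\mathrm{Err}_{\rm sh}\le C\Big(\sqrt{\frac{\log m}n}+\zeta\Big).$$
*The upper bounds are attained by the even budget split and by a switchback with one controller, respectively.*

Thus a longer budget-split experiment improves the worst-case error by at most a logarithmic factor. This holds even if each half is subdivided, bids are perturbed, or a jackknife is applied. Unbalanced periods are necessary for a polynomial improvement. A shared budget, on the other hand, is optimal up to logarithmic factors once $n\ge\zeta^{-2}$.

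## 5 Using the Exchange's Reports

In the auctions (1) with known values and bid functions, replacing $V$ by the reported $V^{(1)}$ gives proxy functions $\tilde c^w$ and $\tilde r^w$ for both algorithms. They are exact unless $V^{(2)}>V^{(1)}$.

In general, suppose that after each request the experimenter receives proxy functions for both algorithms, with the same ranges as the true functions. Suppose also that in each period the proxies are exact for all but at most $qm$ requests, whose identities are not disclosed. Let $\mathrm{Err}_q$ be the minimax error over all designs with this information, under Assumption 1.

**Theorem 4.** *Suppose that (3) holds, $m\zeta^2\le q\le1/2$, and $qm$ is an integer. Then*
$$c\big(\sqrt q\,n^{-1/3}m^{-1/2}+\zeta\big)\le\mathrm{Err}_q\le C\big((\log m)^{3/2}\sqrt q\,n^{-1/3}m^{-1/2}+\zeta\big).$$

The reports therefore act like a larger sample within each period. They do not change the exponent of $n$.

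## 6 Conclusion

Under stable periodic pacing and condition (3), the minimax error of an A/B test is $n^{-1/3}m^{-1/2}+\zeta$, up to a factor $(\log m)^{3/2}$. When $n$ and $m$ are comparable and $\zeta\asymp\log(nm)/m$, shared and evenly split budgets both fall short of this rate by a polynomial factor.

These are worst-case results, and the budget split can be more accurate when the response curves are smoother. Our constants depend on $\lambda$, so the rate for a controller that updates after every request with vanishing gain remains open. We have also not charged the experiment for its own spending or lost reward.

## Appendix A Proofs

### A.1 Proofs of Results in Section 3

We fix $w$ and omit it.

*Proof of Lemma 1.* Condition on the cell's past. By the variance formula for sampling without replacement, both $\hat S_j-S_j(y_j)$ and $\hat R_j-R_j(y_j)$ have second moment at most $\sigma(k)^2$. Put $e_j=\|y_j-x_j\|$. The first two conditions of Assumption 1 give $e_{j+1}\le\lambda e_j+\zeta+K\sigma(k)$, so
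$$e_j\le\lambda^{j-j_0}e_{j_0}+\frac{\zeta+K\sigma(k)}{1-\lambda}.$$
The third condition gives $\|\hat R_j-R_j(x_j)\|\le\sigma(k)+Ke_j+\zeta$. $\square$

*Proof of Theorem 1.* Since $m/16\le h\le m/8$ and $k\le h$,
$$\sigma(k)^2\le\frac{16n^{2/3}}m,\qquad\sigma(h)^2\le\frac{16}m,\qquad\sigma(m-4k)^2\le\frac{16k}{m^2}\le\frac{2}{n^{2/3}m}+\frac{16}{m^2}.$$
Let $Q_t=\sum_{j\in I_t}R_j(x_j)$. A cell of block 1 starts at the correct state, and a cell of a later block runs for $L$ periods before $I_t$. Since $\lambda^L\le1/m\le\zeta$, Lemma 1 shows that a cell of block $t$ whose sizes are all at least $k'$ has an output $Y$ with
$$\|Y-Q_t\|\le C|I_t|\big(\sigma(k')+\zeta\big).\tag{A.1}$$

*Bias.* Because slots are fixed, the outputs of all cells are defined whether or not the cells are run, and they are independent of the flags and of the choice of probed algorithm. By Lemma 2, $\mathbb E\hat Q_t$ is therefore the expected output of a large cell. By (A.1),
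$$|\mathbb E\hat\mu-\mu|\le C\big(\sigma(m-4k)+\zeta\big)\le C\big(n^{-1/3}m^{-1/2}+\zeta\big).$$

*Variance.* Write
$$\hat Q_t-Q_t=\Big(1-\frac{M_t}{p_M}\Big)(Y_{t,\rm s}-Q_t)+\frac{M_t}{p_M}(Y_{t,\rm m}-Q_t)+\frac{P_t}{p_P}|W_t|D_t.$$
The weights $1-M_t/p_M$, $M_t/p_M$ and $P_t/p_P$ have second moments at most $24p$, $8$ and $8/p$. Both copies in a probe have sizes at least $h$. Hence (A.1) and $\zeta\le m^{-1/2}$ give $\|D_t\|\le C|I_t|m^{-1/2}$, and
$$\mathbb E(\hat Q_t-Q_t)^2\le\frac{C|I_t|^2}m\Big(pn^{2/3}+1+\frac{L^2}p\Big)\le\frac{C|I_t|^2L^2n^{1/3}}m.$$
The variable $\hat Q_t$ depends only on $B_{t-1},B_t,B_{t+1}$, the choices for the probe of block $t$, and the permutations in $W_t$. Thus $\hat Q_t$ and $\hat Q_{t'}$ are independent when $|t-t'|\ge3$. Since $\sum_t|I_t|^2\le nL$,
$$\operatorname{Var}(\hat\mu)\le\frac5{n^2}\sum_t\operatorname{Var}(\hat Q_t)\le\frac{CL^3}{n^{2/3}m}.\qquad\square$$

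### A.2 Proofs of Results in Section 4

All lower bounds use $\mathcal X=[0,1]$, $x_1=1/2$ and $\Phi_j(x,s)=\operatorname{clip}(x+1/2-s)$. This is the controller (2), a periodic analogue of adaptive pacing [1]. The constants in the lower bounds are universal and do not depend on $C_0$.

**The hard family.** Fix $\delta\in[1/m,m^{-1/2}]$. Take the auctions (1) with $U=1$ and $V^{(1)}=0$. Group the periods into $\lfloor n/3\rfloor$ triples, each consisting of a *write*, a *read* and a *reset* period. Leftover periods are resets.

In a reset period, both algorithms bid $x$ and every $V$ is zero. Both earn reward one, and the next state is $1/2$. In write and read periods, algorithm $w$ bids
$$b^w(x)=\frac{1+2w+x}8,\qquad\text{so that}\qquad b^0\in[\tfrac18,\tfrac14],\quad b^1\in[\tfrac38,\tfrac12].$$
Under a prior $\mathbb P_0$, the triples are independent, and each is generated as follows.

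* **Write period.** Draw $\alpha$ uniformly from $[1/4,1/2]$. Given $\alpha$, the $V$'s are i.i.d. and equal $0$, $3/8$ or $2$ with probabilities $\alpha$, $3/4-\alpha$ and $1/4$. Let $A^w$ be the fraction of requests that algorithm $w$ would win, which does not depend on the state. The deployed state of algorithm 1 in the read period is $z=1-7A^1/16$.
* **Read period.** Independently draw $\varphi$ uniformly from $[0,2\pi)$. Given $\varphi$, the $V$'s are i.i.d. on $\{0\}\cup[3/8,1/2]\cup\{2\}$, with $\mathbb P(V=0)=1/4$ and
$$\mathbb P\big(V\le b^1(x)\big)=F(x):=\frac12+\frac{x+\delta\cos(x/\delta+\varphi)}8,\qquad x\in[0,1].$$
This defines a distribution because $0\le F'\le1/4$ and $3/8\le F\le3/4$.

Index the triples by $t$ and let $J=[5/16,7/16]$. Define a second prior by
$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_t\Big(1+\tfrac12\,\mathbb I\{\alpha_t\in J\}\cos(z_t/\delta+\varphi_t)\Big).$$
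Under $\mathbb P_1$ the triples remain i.i.d. The law of $\alpha_t$ and the write period is unchanged, and so is the law of the read period given its phase.

In write and read periods, a bid below $3/8$ has the same win/loss outcome as algorithm 0. A bid in $[3/8,1]$ has the same outcome as algorithm 1 at some state. Arbitrary bids therefore give no additional power.

Call a realization *good* if, in every write and read period, for both $w$ and all $x>x'$,
$$R_j^w(x')\ge1/8\qquad\text{and}\qquad R_j^w(x)-R_j^w(x')\le x-x'+\zeta.$$

**Lemma A1.** *Good realizations satisfy Assumption 1 with $\lambda=63/64$ and $K=1$. Under (3), a realization is good with probability at least $1-1/(nm)$ under either prior.*

*Proof.* Reset periods are immediate. In the other periods $S_j^w=b^wR_j^w$, and $R_j^w$ is nondecreasing. With $e=x-x'>0$, a good realization therefore satisfies
$$\frac e{64}\le S_j^w(x)-S_j^w(x')\le\frac e8+\frac{e+\zeta}2=\frac{5e}8+\frac\zeta2.\tag{A.2}$$
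The increment of $x-S_j^w(x)$ thus lies in $[-\zeta/2,\,63e/64]$. This gives the second condition of Assumption 1, and the other two are clear.

By Hoeffding's inequality, the probability that fewer than $m/8$ of a period's $V$'s are zero is at most $e^{-m/32}$. In a read period, take an interval of states of length $l/m$ whose endpoints are multiples of $1/m$. Let $X$ count the $V$'s in the corresponding left-open interval of bids of algorithm 1. Given $\varphi$, this count is binomial with mean at most $l/4$. Hence $\mathbb E\exp(X)\le\exp(l/2)$, and
$$\mathbb P(X\ge l+\zeta m-2)\le\exp(2-\zeta m).$$
Every interval $(x',x]$ lies in such an interval with $l\le m(x-x')+2$. The total failure probability is at most $n\big(\exp(-m/32)+m^2\exp(2-\zeta m)\big)$. This is at most $1/(nm)$, because $m\ge\zeta m\ge C_0\log(nm)$. $\square$

**Lemma A2.** *Let $u,v\ge0$ and $s=u+v$. Let $\alpha$ have density proportional to $a^u(1-a)^v$ on $[1/4,1/2]$. Fix $c_1>0$. There are $c,C>0$, depending only on $c_1$, such that for all $\kappa\ge1$,*
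$$\mathbb P(\alpha\in J)\,e^{-c_1v/\kappa}\le C\min\big\{\kappa\operatorname{Var}(\alpha),\ e^{-cs/\kappa}\big\}.$$

*Proof.* Let $f(a)=u\log a+v\log(1-a)$, and let $a_*$ maximize $f$ on $[1/4,1/2]$. On this interval $|f'|\le4s$ and $-16s\le f''\le-s$. Put $\Lambda=\int_{1/4}^{1/2}e^{f(a)-f(a_*)}da$. The density of $\alpha$ is at most $1/\Lambda$, so $\operatorname{Var}(\alpha)\ge\Lambda^2/12$.

Suppose first that $f'(a_*)=0$. Then $\Lambda\ge\int_0^{1/8}e^{-8sy^2}dy\ge c/\sqrt{s+1}$. Also $u=a_*s$, so $v\ge s/2$. Therefore
$$e^{-c_1v/\kappa}\le e^{-c_1s/(2\kappa)}\le\frac{C\kappa}{s+1}\le C\kappa\operatorname{Var}(\alpha).$$

Otherwise $a_*$ is an endpoint, and $\Lambda\ge\int_0^{1/8}e^{-4sy}dy\ge c/(s+1)$. Strong concavity gives $f(a)-f(a_*)\le-s/512$ on $J$. Hence $\mathbb P(\alpha\in J)\le C(s+1)e^{-s/512}$. This is at most $C/(s+1)^2\le C\operatorname{Var}(\alpha)$, and it is also at most $Ce^{-s/1024}$. $\square$

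Fix a design. Let $\mathcal T$ be its transcript, including its random seed, and let $\boldsymbol\alpha=(\alpha_t)$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence of the law of $(\mathcal T,\boldsymbol\alpha)$ under $\mathbb P_0$ from its law under $\mathbb P_1$.

**Lemma A3.** *Assume (3). Suppose that an estimator has root mean squared error at most $\mathcal E$ on every good realization, and put $\varepsilon^2=\mathcal E^2+1/(nm)$. Then:*

1. *either $\varepsilon\ge c\delta$ or $\mathrm{KL}\ge1/2$;*
2. $\mathrm{KL}\le Cm^3n^2\delta^4\varepsilon^2$;
3. *if the design is balanced, $\mathrm{KL}\le Cn\exp(-c/(m\delta^2))$.*

*Proof.* Clip $\hat\Delta$ to $[-1,1]$. By Lemma A1, $\mathbb E_\theta(\hat\Delta-\Delta)^2\le4\varepsilon^2$ for $\theta=0,1$.

*Step 1: separation.* Let $\bar\alpha=\frac1n\sum_t\alpha_t$. Then $n(\Delta+\bar\alpha)=\sum_t\Gamma_t$, where
$$\Gamma_t=A_t^1-(A_t^0-\alpha_t)+R^1_{t,\rm read}(z_t)-R^0_{t,\rm read}.$$
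The last two terms are the read-period rewards, and $R^0_{t,\rm read}$ does not depend on the state. Under either prior, each of
$$A_t^1-\tfrac34,\qquad A_t^0-\alpha_t,\qquad R^1_{t,\rm read}(z_t)-F(z_t),\qquad R^0_{t,\rm read}-\tfrac14$$
has mean zero and variance at most $1/m$. Also $\operatorname{Var}F(z_t)\le C(1/m+\delta^2)\le C/m$. The $\Gamma_t$ are therefore i.i.d. with variance at most $C/m$. Since $\mathbb P_0(\alpha_t\in J)=1/2$,
$$\mathbb E_1\Gamma_t-\mathbb E_0\Gamma_t=\frac\delta8\,\mathbb E_1\cos(z_t/\delta+\varphi_t)=\frac\delta{64}.$$
Thus the numbers $\tau_\theta=\mathbb E_\theta(\Delta+\bar\alpha)$ satisfy $\tau_1-\tau_0\ge\delta/256$, and
$$\mathbb E_\theta\big(\hat\Delta+\bar\alpha-\tau_\theta\big)^2\le C\varepsilon^2.\tag{A.3}$$
Suppose that $\varepsilon<c\delta$ with $c$ small. By Chebyshev's inequality, comparing $\hat\Delta+\bar\alpha$ with $(\tau_0+\tau_1)/2$ identifies $\theta$ with error probability at most $1/4$ under each prior. The total variation distance is then at least $1/2$, and Pinsker's inequality proves part 1.

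*Step 2: the posterior.* Each request is queried once, and the design's choices are functions of its seed and earlier outcomes. The probability of a sequence of outcomes, given the write-period $V$'s and the phases, is therefore a product with one factor per request. Under $\mathbb P_0$ this has two consequences.

First, given $\mathcal T$, the $\alpha_t$ are independent, with densities proportional to $a^{u_t}(1-a)^{v_t}$. Here $u_t$ and $v_t$ count the wins and losses of algorithm 0 in write period $t$. Queries of algorithm 1 do not enter, because they win with probability $3/4$ for every $\alpha_t$. By (A.3), $\tau_0-\hat\Delta$ estimates $\bar\alpha$ with mean squared error at most $C\varepsilon^2$. Hence
$$\sum_t\mathbb E_0\operatorname{Var}_0(\alpha_t\mid\mathcal T)\le Cn^2\varepsilon^2.\tag{A.4}$$

Second, given $(\mathcal T,\boldsymbol\alpha)$, all phases and all write-period $V$'s are mutually independent. The likelihood ratio of $(\mathcal T,\boldsymbol\alpha)$ is therefore $\prod_t(1+\xi_t)$, where
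$$\xi_t=\tfrac12\mathbb I\{\alpha_t\in J\}\operatorname{Re}(\chi_t\psi_t),\qquad\chi_t=\mathbb E_0[e^{\mathrm iz_t/\delta}\mid\mathcal T,\boldsymbol\alpha],\qquad\psi_t=\mathbb E_0[e^{\mathrm i\varphi_t}\mid\mathcal T].$$
We have $\mathbb E_0\xi_t=0$, and $-\log(1+\xi)\le-\xi+\xi^2$ for $|\xi|\le1/2$. It follows that
$$\mathrm{KL}\le\sum_t\mathbb E_0\big[\mathbb I\{\alpha_t\in J\}\,|\chi_t|^2|\psi_t|^2\big].\tag{A.5}$$

*Step 3: the two factors.* Consider the $v_t$ requests lost by algorithm 0. Given $(\mathcal T,\boldsymbol\alpha)$, algorithm 1 would win each of them independently with probability
$$\pi=\frac{3/4-\alpha_t}{1-\alpha_t}\in[1/2,2/3].$$
Each such win changes $z_t$ by $7/(16m)$. Put $\kappa=(m\delta)^2\ge1$. For a universal $c_1>0$,
$$|\chi_t|^2\le\Big(1-4\pi(1-\pi)\sin^2\frac7{32m\delta}\Big)^{v_t}\le e^{-c_1v_t/\kappa}.$$

Next condition on $\boldsymbol\alpha$ and on the transcript before read period $t$. The phase $\varphi_t$ is still uniform, and only this period affects its posterior. By Pinsker's inequality, $|\psi_t|^2$ is at most twice the divergence of that posterior from the uniform law.

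The expected divergence is the mutual information between $\varphi_t$ and the period's outcomes. This is at most the average divergence of their law given $\varphi_t$ from the law obtained by deleting the cosine from $F$. In the latter law, a query of algorithm 1 wins with a probability $\beta\in[1/2,5/8]$. By the chain rule, each request contributes at most $(\delta/8)^2/(\beta(1-\beta))\le\delta^2/15$. The conditional expectation of $|\psi_t|^2$ is thus at most $m\delta^2$.

Since $v_t$ is determined before the read period, (A.5) gives
$$\mathrm{KL}\le m\delta^2\sum_t\mathbb E_0\big[\mathbb P_0(\alpha_t\in J\mid\mathcal T)\,e^{-c_1v_t/\kappa}\big].$$
The first bound of Lemma A2, together with (A.4), proves part 2. For a balanced design we have $u_t+v_t\ge m/4$. The second bound of Lemma A2 and $m\delta^2\le1$ then prove part 3. $\square$

*Proof of Theorem 2.* We first show that every design has error at least $\zeta/4$. Draw independent fair bits $\omega_0,\omega_1$. In period 1, rewards are zero, request 1 has spend $(1-\omega_w)x$, and all other requests have spend $x$. Then $x_2^w=1/2+\omega_w/(2m)$.

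Let $g$ be the projection onto $[1/2,1/2+1/m]$. In later periods, give every request spend $x+1/2-g(x)$ and reward $\zeta\,\mathbb I\{x>1/2\}$. The closed-loop map is $g$, so Assumption 1 holds and the deployed states stay fixed. Hence
$$\Delta=\zeta(\omega_1-\omega_0)\frac{n-1}n.$$
Only one of the two bits can be observed. The root mean squared error under this prior is therefore at least $\zeta(n-1)/(2n)\ge\zeta/4$.

Now let $\delta=n^{-1/3}m^{-1/2}$. If $n>m^{3/2}$, then $\delta<1/m\le\zeta$ and we are done. Otherwise $\delta\in[1/m,m^{-1/2}]$ and $m^3n^2\delta^6=1$. Part 2 of Lemma A3 gives $\mathrm{KL}\le C\varepsilon^2/\delta^2$, so both alternatives in part 1 imply $\varepsilon\ge c\delta$. Since $1/(nm)=n^{-1/3}\delta^2$ and $n\ge C_0$, we obtain $\mathcal E\ge c\delta/2$. $\square$

*Proof of Theorem 3.*

*Balanced designs.* For the upper bound, apply Lemma 1 to two cells of size $\lfloor m/2\rfloor$ started at $x_1$ in period 1.

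For the lower bound, take $\delta=a/\sqrt{m\log n}$ with a small universal $a>0$. If $\delta<1/m$, the bound $\zeta/4$ suffices. Otherwise part 3 of Lemma A3 gives $\mathrm{KL}\le Cn^{1-c/a^2}\le C/n<1/2$, and part 1 gives $\varepsilon\ge c\delta$. The term $1/(nm)$ is absorbed because $n\ge C_0$.

*Shared designs, upper bound.* Use the blocks of Section 3 and independent fair bits $Z_0,\dots,Z_N$. Serve all of block $t$ with algorithm $Z_t$, using one controller with state $y_j$. Estimate $\mu^w$ by
$$\frac4n\sum_t\mathbb I\{Z_{t-1}=Z_t=w\}\sum_{j\in I_t}R_j^w(y_j).$$
By Lemma 1 with $k=m$, replacing $y_j$ by $x_j^w$ changes this quantity by at most $C\zeta$. After the replacement it is unbiased, and terms from nonadjacent blocks are independent. Its variance is then at most $CL/n$.

*Shared designs, lower bound.* Let $a_0=1/4$ and $a_1=3/4$, and draw independent fair bits $\omega_j^w$. For every request of period $j$, set
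$$c^w(x)=\tfrac12+\tfrac12(x-a_w),\qquad r^1(x)=\omega_j^1\big(x-\tfrac12\big)_+,\qquad r^0(x)=\tfrac12-\omega_j^0\big(\tfrac12-x\big)_+.$$
The closed-loop map is $x\mapsto(x+a_w)/2$, so Assumption 1 holds. For $j\ge2$ we have $x_j^0\le3/8$ and $x_j^1\ge5/8$. Both bits of period $j$ therefore enter $\Delta$ with a coefficient of at least $1/(8n)$.

At any single state, at least one of these two bits has no effect on the observations. Given the transcript, such bits remain independent and fair. The posterior variance of $\Delta$ is thus at least $(n-1)/(256n^2)$. Combining this with the bound $\zeta/4$ completes the proof. $\square$

### A.3 Proof of the Result in Section 5

*Proof of Theorem 4.*

*Upper bound.* Let each cell estimate a period average by the proxy average over all $m$ requests, plus the average of true minus proxy outcomes over its own requests. Project the spend estimate onto the unit ball. The differences have mean square at most $4q$ over the period, so Lemma 1 holds with $2\sqrt q\,\sigma(k)$ in place of $\sigma(k)$. Lemma 2 is unchanged.

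Since $\zeta\le\sqrt{q/m}$, the proof of Theorem 1 now gives variance at most $CqL^3n^{-2/3}/m$. It gives bias at most $C(\sqrt q\,n^{-1/3}m^{-1/2}+\zeta)$.

*Lower bound.* The instance giving $\zeta/4$ still applies. Take the outcomes with $\omega_0=\omega_1=0$ as proxies. They are wrong for at most one request.

For the other term, put $m'=qm$, $\zeta'=\zeta/q$ and $\delta'=n^{-1/3}(m')^{-1/2}$. Condition (3) holds for $(n,m',\zeta')$. If $\delta'<1/m'$, then $q\delta'<1/m\le\zeta$ and we are done. Otherwise take the hard family with parameters $(n,m',\zeta',\delta')$. Denote its averages by $S',R'$ and its effect by $\Delta'$.

Let $s(x)=\operatorname{clip}\big(1/2+(x-1/2)/q\big)$. In each write or read period, include the $m'$ requests of that family, with bids $b^w(s(x))$. All remaining requests, and all requests in reset periods, have $V=0$ and bid $x$. Every request has $U=1$ and $V^{(1)}=0$. The proxies therefore carry no information, and they are wrong for at most $qm$ requests per period.

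In write and read periods,
$$x+\tfrac12-S_j^w(x)=\tfrac12+qx-qS_j'^{\,w}(s(x)),\qquad R_j^w(x)=1-q+qR_j'^{\,w}(s(x)).$$
Each write period starts at $x=1/2$. The map $s$ therefore sends the deployed read-period states to those of the smaller instance, and $\Delta=q\Delta'$.

The map $s$ is nondecreasing and $(1/q)$-Lipschitz. On a good realization, (A.2) shows that the increment of the first expression over a step $e>0$ lies in $[-5e/8-\zeta/2,\ qe]$. The increment of the reward is at most $e+\zeta$. Hence Assumption 1 holds.

Any design for the larger instance can be simulated on the smaller one, so an error of $\mathcal E$ for $\Delta$ gives an error of $\mathcal E/q$ for $\Delta'$ on good realizations. The proof of Theorem 2 then yields
$$\mathcal E\ge cq\delta'=c\sqrt q\,n^{-1/3}m^{-1/2}.\qquad\square$$
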